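# The Cumulative Width of Likelihood Ratio Confidence Sets Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-dimensional linear model, the standard confidence sets for adaptively collected data are about $\sqrt d$ times wider than fixed-design intervals. This factor is known to be necessary at a single, specially chosen point. The cost of a sequential algorithm, however, is the total width at the points it queries, and better sets could conceivably remove the factor from this total. We prove that they cannot. Any procedure that covers a fixed point at a fixed time with constant probability, under all adaptive designs, has total width $\Omega(d\sqrt T/\log^3 d)$ over the $T$ rounds of some non-adaptive design. Its estimator and widths may depend on the data arbitrarily. Likelihood ratio confidence sets are therefore optimal up to logarithms, and optimism with any such bound has regret $\tilde\Omega(d\sqrt T)$ on two-armed problems where $\tilde O(\sqrt{dT})$ is achievable. If the intervals are reported only after all data are collected, the optimal total width drops to $\tilde\Theta(d^{3/4}\sqrt T)$.

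## 1 Introduction

An agent that chooses its own data needs error bars that remain correct under this choice. Emmenegger, Mutný and Krause (2023) obtain them from the weighted sequential likelihood ratio
$$R_t(\theta)=\prod_{s=1}^t\frac{p^{w_s}_{\hat\theta_s}(y_s\mid x_s)}{p^{w_s}_{\theta}(y_s\mid x_s)},$$
where the estimators $\hat\theta_s$ and weights $w_s$ are predictable. The likelihood ratio (LR) sets $\{\theta:R_t(\theta)\le1/\alpha\}$ have coverage $1-\alpha$ however the covariates are selected.

In their experiments, these sets perform about as well as a common heuristic whose radius does not grow with the dimension. Their worst-case guarantee is larger by a factor $\sqrt d$, as are those of other general constructions. The estimators and weights can be chosen freely, and could even be tailored to each point at which an interval is needed. It is natural to ask whether some choice, or some different method, provably matches the heuristic.

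For decision making, the relevant quantity is the *cumulative width*
$$W_T=\sum_{t=1}^T|I_t(x_t)|,$$
where $I_t(x_t)$ is the interval for the mean response at $x_t$ just before that point is queried. It bounds the regret of optimistic algorithms. The heuristic has $W_T=\tilde O(\sqrt{dT})$, and LR sets have $W_T=\tilde O(d\sqrt T)$.

Existing lower bounds do not decide between these rates. They exhibit one hard point at the end of a design built for that point (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026). A point of width $\varepsilon$ is resolved after about $\varepsilon^{-2}$ queries. Sustaining $\varepsilon\approx d/\sqrt T$ for $T$ rounds therefore takes about $d^2$ different points in $d$ dimensions, each of which stays hard after all its predecessors have been sampled. We construct such a sequence.

**Contributions.** **Firstly**, we show that the optimal worst-case cumulative width is $\tilde\Theta(d\sqrt T)$ (Theorem 1). The lower bound assumes only pointwise coverage at a constant level, holds in every round, and extends to every regular likelihood. **Secondly**, we determine the optimal total width at the same points in hindsight. It is $\tilde\Theta(d^{3/4}\sqrt T)$ and is attained by predictable weights (Theorem 2). **Thirdly**, we show that a polynomial gap to the heuristic remains on a known domain of only $d^{4/3}$ points (Theorem 3). **Finally**, we deduce that no valid confidence bound makes optimism minimax optimal for linear contextual bandits, and we find the optimal cumulative width for kernels with polynomial information gain.

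## 2 Valid Bounds and Their Width

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\Theta$ the ball of radius $B\le1$. We observe
$$y_t=\langle x_t,\theta\rangle+\eta_t,\qquad t=1,\dots,T.$$
A *design rule* picks $x_t\in\mathcal X$ as a randomized function of $D_{t-1}=(x_s,y_s)_{s<t}$. The noise $\eta_t\sim\mathcal N(0,1)$ is independent of $(D_{t-1},x_t)$.

Throughout, $T\ge d^2/B^2$ and $d$ exceeds an absolute constant. We write $c,C$ for positive absolute constants. The symbol $o(1)$ denotes a quantity that vanishes as $d\to\infty$, uniformly in everything else.

**Definition 1.** An upper bound $U_t(x)$ is a measurable function of $x$, $D_{t-1}$ and fresh independent randomness. It is *$\alpha$-valid* if
$$\mathbb P_\theta\big(U_t(x)<\langle x,\theta\rangle\big)\le\alpha$$
for every $\theta\in\Theta$, every design rule, every fixed $t\le T$ and every fixed $x\in\mathcal X$. Intervals $I_t(x)$ are $\alpha$-valid if $\mathbb P_\theta(\langle x,\theta\rangle\notin I_t(x))\le\alpha$ under the same conditions.

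No simultaneous coverage over $x$ or $t$ is required, and the procedure may know $T$, $B$ and the noise law. Any confidence sequence that is valid for all design rules gives valid intervals by projection.

**Two benchmarks.** Let $V_t=I+\sum_{s\le t}x_sx_s^\top$, $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$ and $\gamma=d\log(1+T/d)$. Abbasi-Yadkori et al. (2011) show that, with probability at least $1-\alpha$, for all $t\le T$,
$$\|\hat\theta_t-\theta\|_{V_t}\le1+\sqrt{\gamma+2\log(1/\alpha)}.\tag{1}$$
The elliptical potential lemma gives
$$\sum_t\|x_t\|^2_{V_t^{-1}}\le\gamma,\qquad\sum_t\|x_t\|^2_{V_{t-1}^{-1}}\le2\gamma.\tag{2}$$
Thus, for fixed $\alpha$, there are valid intervals with $W_T=O(d\sqrt T\log T)$. LR sets achieve the same order with high probability (Emmenegger et al., 2023, Theorems 3 and 4).

On non-adaptive designs, the intervals $\langle x,\hat\theta_{t-1}\rangle\pm(1+\sqrt{2\log(2/\alpha)})\|x\|_{V_{t-1}^{-1}}$ have pointwise coverage, and $W_T=O(\sqrt{dT\log T})$. This is the size of the heuristic.

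## 3 Theory: Linear Models

### 3.1 The Tree Design

Set
$$p=\lfloor2\log_2d\rfloor,\qquad n=2^p,\qquad r=\Big\lfloor\frac d{2p}\Big\rfloor,\qquad M=\Big\lceil\frac Tn\Big\rceil,\qquad\tau^2=\frac d{32pT}.$$
Attach $\mathbb R^d$ to the root of a complete binary tree of depth $p$. Give the two children of each node independent, uniformly random subspaces of codimension $r$ in their parent's subspace. All these subspaces have dimension at least $d/2$.

At each leaf, draw a uniform unit vector from its subspace. Call these vectors $z_1,\dots,z_n$ from left to right. The *tree design* is $x_t=z_{\lceil t/M\rceil}$. It is fixed before any response is observed.

**Theorem 1.** *Use the tree design, and draw $\theta\sim\mathcal N(0,\tau^2I)$ independently of it. There is a number $\varepsilon\asymp d/(\sqrt T\log^3d)$ such that, for every $\alpha$-valid upper bound and every $t\le T$,*
$$\mathbb P\big(\theta\in\Theta,\ \ |\langle x_t,\theta\rangle|\le\varepsilon,\ \ U_t(x_t)\ge3\varepsilon\big)\ge1-\alpha-o(1).\tag{3}$$
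*Consequently, for any $\alpha$-valid intervals there are a deterministic design and a parameter in $\Theta$ for which*
$$\mathbb EW_T\ge c\,(1-2\alpha-o(1))\,\frac{d\sqrt T}{\log^3d}.$$

The proof is in App. A. For each fixed $\alpha<1/2$, the optimal worst-case cumulative width is therefore $\tilde\Theta(d\sqrt T)$. The fixed-design intervals are correct on the tree design. A valid procedure cannot report them, because an adaptive rule could have produced the same data from a parameter with a much larger value at $x_t$.

**Intuition.** Fix a leaf vector $x$ and shift the parameter by a multiple of $x$. All earlier leaves lie in at most $p$ subspaces, namely the left siblings along the path to $x$. An adaptive rule can hide the shift from one sibling by correlating that subspace with the current estimation error. This moves the shift into directions that the sibling does not measure, at the price of a larger norm.

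If these increases compounded over $p$ levels, the construction would fail. We use the randomness of the next subspace on the path to undo each one: within that subspace, the shift is again a small multiple of $x$. Every level then doubles the number of hard points and costs only a $1/(2p)$ fraction of the dimension.

The result is not specific to Gaussian noise. The following corollary covers the Laplace, logistic, Poisson and Weibull models.

**Corollary 1.** *Let $y_t\sim P_{\langle x_t,\theta\rangle}$, where $(P_u)_{|u|\le1}$ is a dominated family on $\mathbb R$ that is differentiable in quadratic mean at $0$, with Fisher information $\mathcal I>0$. For $T\ge T_0(d,B,P)$, Theorem 1 holds with $\tau$, $\varepsilon$ and the width bound divided by $\sqrt{\mathcal I}$.*

### 3.2 Width in Hindsight

Suppose now that an interval $J(x)$ is computed from all the data $D_T$. Validity is still pointwise in $x$ and required under all design rules.

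**Theorem 2.** *Let $L=\log(4T/\alpha)$ and $R=1+\sqrt{\gamma+2\log(2/\alpha)}$.*

*(a) There are $\alpha$-valid intervals such that, for every data set,*
$$\sum_{t\le T}|J(x_t)|\le4\,(d\gamma LR^2)^{1/4}\sqrt T.$$

*(b) For any $\alpha$-valid intervals there are a design rule and a parameter in $\Theta$ for which*
$$\sum_{t\le T}\mathbb E|J(x_t)|\ge c\,(1-2\alpha-o(1))\,d^{3/4}\sqrt{T/\log d}.$$

For fixed $\alpha<1/2$, both bounds are $d^{3/4}\sqrt T$ up to logarithms. Validity under adaptive sampling thus costs a factor $d^{1/2}$ at decision time and $d^{1/4}$ afterwards. The intervals in (a) are explicit, and are constructed in App. B.

### 3.3 Small Domains

Theorem 1 uses validity for designs in the whole ball. A much weaker requirement is validity when the only freedom is to take or skip each point of one known sequence.

**Theorem 3.** *There is a sequence of unit vectors $\bar x_1,\dots,\bar x_T$, taking at most $d^{4/3}$ values, with the following property. Suppose that $I_t(\bar x_t)$ has coverage $1-\alpha$ for every $t$, every $\theta\in\Theta$, and every rule with $x_s\in\{\bar x_s,0\}$ for all $s$. Then, for some parameter in $\Theta$ and some deterministic set $S$ of sampled rounds,*
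$$\sum_{t\in S}\mathbb E|I_t(\bar x_t)|\ge c\,(1-2\alpha-o(1))\,\frac{d^{2/3}\sqrt T}{\log^2d}.$$

Estimating the mean at each point separately already gives $\tilde O(d^{2/3}\sqrt T)$. On this domain, linearity improves the worst-case width by at most logarithmic factors. The proof is in App. C.

## 4 Application: Linear and Kernelized Bandits

In round $t$, a learner chooses between an action $a_t\in\mathcal X$ and the zero action, whose mean reward is known to be $0$. The optimistic learner based on $U$ plays $a_t$ exactly when $U_t(a_t)>0$.

**Corollary 2.** *Let $B=1$ and $T\ge4d^2$. For every $\alpha$-valid $U$ there are a deterministic sequence $(a_t)$ and a parameter in $\Theta$ on which the optimistic learner has expected regret at least*
$$c\,(1-\alpha-o(1))\,\frac{d\sqrt T}{\log^3d}.$$

Regret $\tilde O(\sqrt{dT})$ is achievable with two actions per round (Chu et al., 2011; Foster and Rakhlin, 2020). No improvement in valid confidence sets can remove this gap of order $\sqrt d$.

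**Extension to RKHS.** For $\beta>1$, take the kernel $k(x,x')=\langle x,x'\rangle$ on the compact set
$$\mathcal X_\beta=\Big\{x\in\ell_2:\sum_ii^{\beta-1}x_i^2\le1\Big\},$$
and let the unknown function have RKHS norm at most one. The maximal information gain is $\tilde O(T^{1/\beta})$, so the heuristic has cumulative width $\tilde O(T^{(\beta+1)/(2\beta)})$.

**Corollary 3.** *Fix $\beta>1$ and $\alpha\in(0,1/2)$. The optimal worst-case expected cumulative width of $\alpha$-valid intervals on $\mathcal X_\beta$ is $\tilde\Theta(T^{(\beta+3)/(2\beta+2)})$.*

This is the exponent that Whitehouse et al. (2023) obtain for GP-UCB by tuning the regularizer. As a bound on cumulative width, it cannot be improved by any valid construction. The corollaries are proved in App. D.

## 5 Related Work and Conclusion

**Related Work.** Flynn et al. (2023), Lee et al. (2024) and Kirschner et al. (2025) develop further likelihood-based confidence sequences. Theorem 1 applies to all of them. It also applies to any finite-sample valid form of online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). The weight recursion in Theorem 2(a) is a variant of the one in those two papers. What we add is a bound on its residuals, summed over the design points, that needs no assumption on the design.

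Vakili et al. (2021) asked whether online confidence intervals can be as tight as offline ones. Khamaru et al. (2021) prove a minimax lower bound for one linear functional; see also Lin et al. (2023). Lattimore (2023) gives a negative answer in continuous time. Hu and Simchi-Levi (2026) do so in discrete time, for intervals centered at the kernel ridge estimate. They leave open a lower bound over all interval constructions for a fixed kernel with polynomial information gain, which Corollary 3 provides. None of these works bounds the width along the queried points from below.

Lattimore and Szepesvári (2017) show that optimism can miss the optimal instance-dependent regret. Xu (2026) proves minimax suboptimality for a specific calibration of LinUCB and GP-UCB. Corollary 2 covers every valid calibration and estimator, for changing action sets. Ben Yahmed et al. (2026) show that LinUCB can succeed without validity on curved action sets.

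Our proof follows the classical method of bounding the length of honest intervals by an indistinguishable mixture (Low, 1997). The closest construction is that of Jin (2026), who correlates an action with the posterior error while preserving its marginal law, in order to bound regret under adaptive menus. Lemma 2 does this for a whole subspace. The nested design and the step that resets the shift are new, to our knowledge.

**Conclusion.** Among procedures that are valid for every design rule, LR confidence sets have optimal worst-case cumulative width up to logarithms. Our lower bounds do not apply to intervals tailored to one known rule, and particular kernels may admit smaller widths. For known domains of polynomial size, the optimal exponent of $d$ lies between $2/3$ and $1$. We have not determined it.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
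- Ben Yahmed, A., Abeille, M., Janz, D., and Calauzènes, C. (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Emmenegger, N., Mutný, M., and Krause, A. (2023). Likelihood ratio confidence sets for sequential decision making. *NeurIPS*.
- Flynn, H., Reeb, D., Kandemir, M., and Peters, J. (2023). Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
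- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kirschner, J., Krause, A., Meziu, M., and Mutný, M. (2025). Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Le Cam, L. and Yang, G. (2000). *Asymptotics in Statistics*, 2nd edition. Springer.
- Lee, J., Yun, S.-Y., and Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
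- Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
- Vakili, S., Scarlett, J., and Javidi, T. (2021). Open problem: Tight online confidence intervals for RKHS elements. *COLT*.
- Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. *NeurIPS*.
- Xu, Y. (2026). Bellman-sufficient information complexity. arXiv:2606.11171.

## A Proof of Theorem 1 (Cumulative Width)

**Proof sketch.** We condition on $x_t=x$ and couple the tree experiment with an adaptive experiment whose prior mean is $4\varepsilon x$. In both, we generate the posterior means first and the parameter last. We keep the difference of the two posterior means orthogonal to each batch of covariates, so that the two experiments produce the same responses.

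### A.1 Technical Lemmas

Call a joint law of a parameter $\theta$ and data *admissible* if, for every $s$, we have $x_s\in\mathcal X$ and $y_s-\langle x_s,\theta\rangle$ is standard normal and independent of $(\theta,D_{s-1},x_s)$. For a given value of $\theta$, the conditional laws of $x_s$ given $D_{s-1}$ form a design rule. Definition 1 covers every pair of a parameter and a rule. Hence, under any admissible law and for fixed $x$,
$$\mathbb P\big(U_t(x)<\langle x,\theta\rangle\big)\le\alpha+\mathbb P(\theta\notin\Theta).\tag{4}$$

**Lemma 1 (Drawing the parameter last).** *Let $(\mu_i)_{i=0}^N$ be vectors adapted to a filtration $(\mathcal G_i)$, with $\mu_0$ constant. Let $c_0\ge\dots\ge c_N>0$ be deterministic. Suppose that each step $i$ is of one of two types.*

- *Release. Given $\mathcal G_{i-1}$, the increment $\mu_i-\mu_{i-1}$ is $\mathcal N(0,(c_{i-1}-c_i)I)$. The step may also draw other variables, with arbitrary dependence on the increment.*
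- *Observation. A $\mathcal G_{i-1}$-measurable matrix $X$ satisfies $X^\top X=\Lambda I$. The step draws only an innovation $\iota\sim\mathcal N(0,I+c_{i-1}XX^\top)$, and sets*
$$y=X\mu_{i-1}+\iota,\qquad c_i=\frac{c_{i-1}}{1+\Lambda c_{i-1}},\qquad\mu_i=\mu_{i-1}+c_iX^\top\iota.$$

*Draw $\theta\sim\mathcal N(\mu_N,c_NI)$ given $\mathcal G_N$. Then $\theta\mid\mathcal G_i\sim\mathcal N(\mu_i,c_iI)$ for all $i$. At each observation step, $y-X\theta$ is standard normal and independent of $(\mathcal G_{i-1},\theta)$.*

*Proof.* Use backward induction on $i$. At a release step, $\theta-\mu_{i-1}$ is, given $\mathcal G_{i-1}$, a sum of independent centered Gaussians with covariances $c_iI$ and $(c_{i-1}-c_i)I$.

At an observation step, condition on $\mathcal G_{i-1}$. Consider the linear model with design $X$, unit noise and prior $\mathcal N(\mu_{i-1},c_{i-1}I)$. The law of $y$ is its marginal law, and the law of $\theta$ given $y$ is its posterior. So $(\theta,y)$ has the joint law of that model, which proves both claims. ∎

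Write $P_H$ for the orthogonal projection onto a subspace $H$, and put $\rho=r/(8\sqrt d)$.

**Lemma 2 (Hiding a shift).** *Let $H\subseteq\mathbb R^d$ have dimension $m>r\ge2$, and suppose that $\|P_Hv\|\le\sigma\rho$. There is a random triple $(F,g,g')$ such that:*

1. *$F$ is a uniform subspace of codimension $r$ in $H$, and $g\sim\mathcal N(0,\sigma^2I_d)$ is independent of $F$;*
2. *$g'\sim\mathcal N(0,\sigma^2I_d)$;*
3. *with probability at least $1-150d/r^2$, both $P_F(v+g'-g)=0$ and $\|g'-g\|\le4\sigma\sqrt d$.*

*Proof.* Assume $\sigma=1$. Give $g$ and $g'$ the same independent Gaussian component in $H^\perp$, and work inside $H$ from now on. Put $w=P_Hv$, and choose a unit vector $u\in H$ with $w=\|w\|u$. Draw $F$ and standard Gaussians $g,\xi$ independently. Let $Q$ be the projection onto $H\cap F^\perp$, and define
$$f=P_F(g-w),\qquad A=\langle\xi-f,u\rangle,\qquad S=\|\xi\|^2-\|f\|^2.$$
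Almost surely $Qu\ne0$. If $S\ge A^2/\|Qu\|^2$, set
$$g'=f+A\frac{Qu}{\|Qu\|^2}+\Big(S-\frac{A^2}{\|Qu\|^2}\Big)^{1/2}e,$$
where $e$ is a uniform unit vector in $H\cap F^\perp\cap(Qu)^\perp$. In this case $P_Fg'=P_F(g-w)$, which is the identity in (3.). Otherwise set $g'=\xi$.

In both cases $\langle g',u\rangle=\langle\xi,u\rangle$ and $\|g'\|=\|\xi\|$. By construction, the law of $g'$ is invariant under orthogonal maps of $H$ that fix $u$. Such a law is determined by the joint law of these two statistics. Hence $g'$ is standard Gaussian.

It remains to bound the failure probability, which we do with Chebyshev's inequality.

- Given $F$, the variable $A$ is Gaussian with mean in $[0,\rho]$ and variance at most $2$. Thus $\mathbb P(|A|>2\rho)\le128d/r^2$.
- The beta variable $\|Qu\|^2$ has mean $r/m$ and variance at most $2r/m^2$. Thus $\mathbb P(\|Qu\|^2<r/(2m))\le8/r$.
- Given $F$, the variable $S$ has mean $r-\|P_Fw\|^2\ge63r/64$ and variance $4m-2r+4\|P_Fw\|^2\le4d$. Thus $\mathbb P(S<r/8)\le6d/r^2$.

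Outside these events, $A^2/\|Qu\|^2\le8\rho^2d/r=r/8\le S$. Finally, each of the full vectors $g,g'$ has norm above $2\sqrt d$ with probability at most $2/(9d)$. These bounds sum to less than $150d/r^2$. ∎

### A.2 Proof of Theorem 1

**Parameters.** Put
$$\Lambda=\frac{8T}d,\qquad\sigma_2^2=\frac{\tau^2}{4p},\qquad\sigma_1=\frac{\sigma_2\rho}{4\sqrt d},\qquad h=\frac{\sigma_1\rho}2,\qquad\varepsilon=\frac h4.$$
Then $\tau^2=1/(4p\Lambda)$ and $\sigma_1\le\sigma_2$. Since $\rho^2\asymp d/p^2$ and $M\le2T/n\le4T/d^2$,
$$h\asymp\frac{\tau\sqrt d}{p^{5/2}}\asymp\frac d{p^3\sqrt T},\qquad\frac\tau h=o(1),\qquad\sqrt M\,h=o(1),\qquad\frac{d\tau^2+h^2}{B^2}=o(1).\tag{5}$$

**Conditioning on the target.** Fix $t$. Let $\mathbb R^d=E_0\supset\dots\supset E_p$ be the subspaces on the path to the leaf of $x_t$, and condition on $x_t=x$.

Given $E_{j-1}$, the space $E_j$ is then the span of $x$ and a uniform subspace of codimension $r$ in $E_{j-1}\cap x^\perp$. Indeed, drawing a uniform $x$ first and drawing $x$ last both give rotation-invariant laws for $(E_1,\dots,E_p,x)$. The orthogonal group acts transitively on these configurations, so the two laws coincide.

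If the $j$-th node of the path is a right child, its left sibling carries a uniform subspace $F_j$ of codimension $r$ in $E_{j-1}$. Given $E_{j-1}$, the sibling's subtree is independent of the rest of the tree. The leaves before the target are exactly the leaves of these subtrees, in order of increasing $j$.

**The coupling.** We run two instances of Lemma 1 in a common filtration, starting from $\mu=0$ and $\mu'=hx$, with $c_0=\tau^2$. Let $v=\mu'-\mu$ denote the current difference of the means. For $j=1,\dots,p$, do the following.

1. *Hide.* Skip this step if the $j$-th node is a left child. Otherwise, apply Lemma 2 with $H=E_{j-1}$ and $\sigma=\sigma_1$. Add $g$ to $\mu$ and $g'$ to $\mu'$. Set $F_j=F$ and draw its subtree. Let the rows of $X_j$ be the covariates of this subtree, with each leaf repeated $M$ times.
2. *Observe.* Skip this step if step 1 was skipped. If $X_j^\top X_j\not\preceq\Lambda I$, replace $X_j$ by zero. Append the $d$ rows of $(\Lambda I-X_j^\top X_j)^{1/2}$. Perform an observation step in both instances, with the same innovation. Record only the rows of $X_j$ and their responses as data.
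3. *Reset.* Apply Lemma 2 with $H=E_{j-1}\cap x^\perp$ and $\sigma=\sigma_2$. Add $g$ to $\mu$ and $g'$ to $\mu'$. Set $E_j=F\oplus\operatorname{span}(x)$.

Whenever the norm hypothesis of Lemma 2 fails, take $g'=g$ independent of $F$ instead. Steps 1 and 3 are thus always release steps for both instances.

Each of the at most $3p$ steps lowers the variance by at most $\tau^2/(4p)$. For observation steps, this holds because $c_{i-1}-c_i\le\Lambda\tau^4$. So the variance stays positive. At the end, draw the parameters $\theta$ and $\theta'$. Append to each data set $M$ responses at $x$, with fresh noise.

**The marginal laws.** By Lemma 1, the second instance is admissible and $\theta'\sim\mathcal N(hx,\tau^2I)$.

In the first instance, each $g$ is independent of the subspace drawn with it. The conditional law of each design variable depends only on earlier design variables, and no conditional law of this instance involves the vectors $g'$. Its law is therefore unchanged if the whole design is drawn first. Applying Lemma 1 given the design shows that the design, $\theta\sim\mathcal N(0,\tau^2I)$ and the noise are independent. Apart from the replacement in step 2, this is the experiment of the theorem conditioned on $x_t=x$.

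To bound the probability of a replacement, we use the matrix Chernoff inequality (Tropp, 2012). For independent $d\times d$ matrices $0\preceq Z_i\preceq I$ with $\sum_i\mathbb EZ_i\preceq sI$, it states that $\mathbb P(\|\sum_iZ_i\|\ge2s)\le d(e/4)^s$. Given all subspaces, the earlier leaves are independent and satisfy $\mathbb Ezz^\top\preceq(2/d)I$. Take $s=2n/d\ge d$. Since $2sM\le\Lambda$, a replacement occurs with probability $o(1)$.

**The data agree.** Observation steps do not change $v$. Hence $\langle x,v\rangle-h$ is the difference of the martingales $\sum\langle x,g'\rangle$ and $\sum\langle x,g\rangle$, each of total variance at most $\tau^2$. By Kolmogorov's inequality, $|\langle x,v\rangle|\le2h$ at all times, except with probability $8\tau^2/h^2=o(1)$.

The probability that some application of Lemma 2 meets its hypothesis but fails its third conclusion is at most $300pd/r^2=o(1)$. Exclude both events. We claim that stage $j$ begins with
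$$P_{E_{j-1}}v=\langle x,v\rangle x.\tag{6}$$

This holds for $j=1$. Given (6), we have $\|P_{E_{j-1}}v\|\le2h=\sigma_1\rho$, so Lemma 2 applies in step 1. It gives $P_{F_j}v=0$, and hence $X_jv=0$. The responses recorded in step 2 are therefore equal in the two instances.

By (6), the projection of $v$ onto $E_{j-1}\cap x^\perp$ was zero before step 1. Afterwards, its norm is at most $4\sigma_1\sqrt d=\sigma_2\rho$. So Lemma 2 applies in step 3, and it gives (6) for $j+1$.

The two data sets thus coincide before the last block with probability $1-o(1)$. By (5), the last block adds at most
$$\tfrac12\sqrt M\,\mathbb E|\langle x,\theta'-\theta\rangle|\le\tfrac12\sqrt M(h+2\tau)=o(1)$$
to their total variation distance. In particular, the two laws of $D_{t-1}$ are within $o(1)$ of each other.

**Conclusion.** By (5) and Markov's inequality, with probability $1-o(1)$ we have $\theta,\theta'\in\Theta$, $|\langle x,\theta\rangle|\le\varepsilon$ and $\langle x,\theta'\rangle\ge3\varepsilon$. By (4), the event $U_t(x)\ge3\varepsilon$ has probability at least $1-\alpha-o(1)$ in the second instance, and therefore also in the first. Averaging over $x$ proves (3).

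For intervals, apply (3) to $U_t=\sup I_t$. Conditioning on $\theta$ and on the non-adaptive design also gives $\mathbb P(\theta\in\Theta,\ \langle x_t,\theta\rangle\notin I_t(x_t))\le\alpha$. Hence
$$\mathbb P\big(\theta\in\Theta,\ |I_t(x_t)|\ge2\varepsilon\big)\ge1-2\alpha-o(1).$$
Sum over $t$, and fix a design and a parameter in $\Theta$ for which the expected sum is at least its average. ∎

## B Proof of Theorem 2 (Hindsight)

### B.1 Upper Bound

Let $\omega=R\sqrt{d/(L\gamma)}$. For a point $x$ and a starting time $s\le T$, put $r_{s-1}=x$. For $t=s,\dots,T$, define
$$w_t=\frac{\omega\,x_t^\top V_t^{-1}r_{t-1}}{1+\omega\|x_t\|^2_{V_t^{-1}}},\qquad r_t=r_{t-1}-w_tx_t.$$
The estimate $\sum_{t\ge s}w_ty_t+\langle r_T,\hat\theta_T\rangle$ of $\langle x,\theta\rangle$ has error
$$\sum_{t\ge s}w_t\eta_t+\langle r_T,\hat\theta_T-\theta\rangle.$$

Expanding the square gives $\|r_t\|^2_{V_t^{-1}}\le\|r_{t-1}\|^2_{V_t^{-1}}-2w_t^2/\omega$. Since $V_t$ increases, $\sum_tw_t^2\le\frac\omega2\|x\|^2_{V_s^{-1}}$. The weights are predictable, and this bound is known before $\eta_s$ is drawn. The Gaussian martingale tail bound therefore gives
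$$\Big|\sum_{t\ge s}w_t\eta_t\Big|\le\sqrt{\omega L}\,\|x\|_{V_s^{-1}}$$
except with probability $2e^{-L}=\alpha/(2T)$. Combine this with (1) at level $\alpha/2$. With probability at least $1-\alpha$, the error is at most
$$\sqrt{\omega L}\,\|x\|_{V_s^{-1}}+R\,\|r_T\|_{V_T^{-1}}$$
for all $s$ simultaneously. Let $J(x)$ be the intersection of the resulting $T$ intervals. It is $\alpha$-valid.

To bound $|J(x_s)|$, use the starting time $s$, and call the residuals $r_t^{(s)}$. The recursion reads $r_t=A_tr_{t-1}$ with $A_t=V_t(V_t+\omega x_tx_t^\top)^{-1}$. Hence $\Sigma_t=\sum_{s\le t}r_t^{(s)}r_t^{(s)\top}$ satisfies
$$\Sigma_t=A_t(\Sigma_{t-1}+x_tx_t^\top)A_t^\top.$$
If $\Sigma_{t-1}\preceq V_{t-1}/\omega$, then
$$\Sigma_t\preceq\omega^{-1}A_t(V_t+\omega x_tx_t^\top)A_t^\top=\omega^{-1}V_t(V_t+\omega x_tx_t^\top)^{-1}V_t\preceq V_t/\omega.$$
By induction, $\sum_s\|r_T^{(s)}\|^2_{V_T^{-1}}\le d/\omega$. Cauchy–Schwarz and (2) now give
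$$\sum_s|J(x_s)|\le2\sqrt{\omega L\gamma T}+2R\sqrt{dT/\omega}=4(d\gamma LR^2)^{1/4}\sqrt T.\qquad∎$$

### B.2 Lower Bound

Here and in App. C, the design has $m=\lfloor d/2\rfloor$ consecutive groups of $k$ blocks. Each block repeats one covariate $M=\lfloor T/(mk)\rfloor$ times, and leftover rounds use $x_t=0$. A block at $x$ is summarized by its normalized sum $Y\sim\mathcal N(\sqrt M\langle x,\theta\rangle,1)$, because the within-block residuals are independent of everything else.

**The instance.** Let $k=\lfloor\sqrt m\rfloor$, $\tau^2=1/(k\log d)$ and $\kappa^2=1/(4\log d)$. Block $(i,j)$ uses the covariate
$$z_{ij}=\tfrac13\big(e_i,\ b_{ij}/\sqrt k\big),\qquad b_{ij}=\sum_{l\le j}\zeta_{il},\qquad\zeta_{il}\sim\mathcal N(0,I_m/m).$$
With probability $o(1)$, some $z_{ij}$ falls outside $\mathcal X$. We then record the covariate $0$ and fresh noise for that block.

The parameter is $\theta=3(a,\sqrt k\,w)/\sqrt M$, where $a\sim\mathcal N(0,\tau^2I_m)$ and $\|w\|=\kappa$. The block sum $Y_{ij}$ has mean $a_i+\langle b_{ij},w\rangle$. Also $\mathbb E\|\theta\|^2\le CB^2/\log d$, so $\theta\in\Theta$ with probability $1-o(1)$.

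Given $w$, generate each group independently by Lemma 1 for the scalar $a_i$. Before block $j$, draw $\zeta_{ij}$ and release the increment $-\langle\zeta_{ij},w\rangle$. Then perform an observation step with $X=1$, whose output is $Y_{ij}-\langle b_{ij},w\rangle$. The total variance spent is at most $k(\kappa^2/m+\tau^4)<\tau^2$, so the process is well defined and admissible.

The releases cancel $\langle b_{ij},w\rangle$ exactly, so each $Y_{ij}$ is a fixed linear combination of innovations. The responses of a group are thus independent of its random walk. Their law $\nu$ is the same for all $w$ of norm $\kappa$. The chain rule gives
$$\mathrm{KL}(\nu\,\|\,\mathcal N(0,I_k))\le k\tau^2/2=o(1).$$
Our instance is this process with any fixed $w$.

**The alternatives.** Fix $(i,j)$ and condition on $z_{ij}=x$. The $o(1)$ terms below hold on average over $x$.

Draw the walk of group $i$ in advance from its conditional law. Let $w'$ have norm $\kappa$ and point along the component of $b_{ij}$ orthogonal to all $b_{il}$ with $l\ne j$. This component equals $\sum_lu_l\zeta_{il}$ for coefficients with $u_j-u_{j+1}=1$, where $u_{k+1}=0$. Thus $\|u\|\ge1/\sqrt2$. Since $k/m\to0$, the Gaussian matrix $(\zeta_{il})_l$ has smallest singular value $1-o(1)$ in probability. Hence $\langle b_{ij},w'\rangle\ge\kappa/2$ with probability $1-o(1)$.

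Now use $w'$ in place of $w$. Draw $a_i$ independently, observe group $i$ non-adaptively, and generate the other groups as above. This law is admissible, and the data of the other groups have the same law as before. Given its walk, the responses of group $i$ are within divergence $(k\tau^2+\kappa^2)/2=o(1)$ of $\mathcal N(0,I_k)$. By Pinsker's inequality, the two data laws are within $o(1)$ in total variation.

Under this alternative, the mean at $x$ exceeds $\kappa/(3\sqrt M)$ with probability $1-o(1)$. By (4), in our instance $\sup J(x)\ge\kappa/(3\sqrt M)$ with probability at least $1-\alpha-o(1)$. Using $-w'$ gives the symmetric statement for $\inf J(x)$. Therefore
$$\mathbb P\Big(\theta\in\Theta,\ |J(z_{ij})|\ge\frac{2\kappa}{3\sqrt M}\Big)\ge1-2\alpha-o(1).$$
Sum over the $mkM$ rounds, note that $mk\sqrt M\kappa\asymp d^{3/4}\sqrt{T/\log d}$, and condition on a suitable $\theta\in\Theta$. ∎

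## C Proof of Theorem 3 (Small Domains)

The following lemma shows that informative dropout can hide a small signal.

**Lemma 3.** *Let $q=1-1/(2k)$ and $\tau^2\le1/k$. Let $|f_j|\le\varphi$ for $j\le k$, where $\varphi^2\le\tau^2/(16k)$. Take $a,a'\sim\mathcal N(0,\tau^2)$, and set $Y_j=a+\eta_j$ and $Y'_j=a'+f_j+\eta'_j$ with independent standard normal noise. Let $N\in\{0,\dots,k\}$ be independent of $(a,Y)$, with $\mathbb P(N\ge j)=q^j$.*

*There is a variable $N'$, with each event $\{N'\ge j\}$ decided from $a'$, $Y'_{<j}$ and independent coins, such that*
$$\mathrm{TV}\big((N,Y_{\le N}),(N',Y'_{\le N'})\big)\le k^2\zeta,\qquad\zeta=\exp\Big(-\frac{\tau^2}{256k^2\varphi^2}\Big).$$

*Proof.* Let $p_j$ be the joint density of $(a,Y_{\le j})$. Put $f_0=0$ and $\delta=f_j-f_{j-1}$. Given $N'\ge j-1$, continue to step $j$ with probability
$$A(u,y)=\min\Big\{1,\ \frac{q\,p_{j-1}(u,y)}{p_{j-1}(u-\delta,y)}\Big\},\qquad u=a'+f_j,\quad y=Y'_{<j}.$$
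Let $s_j$ be the density of $(a'+f_j,Y'_{\le j})$ on the event $\{N'\ge j\}$. With $\phi$ the standard normal density,
$$s_j(u,y,y_j)=s_{j-1}(u-\delta,y)\,A(u,y)\,\phi(y_j-u).$$
By induction, $s_j\le q^jp_j$. Let $m_j=q^j-\int s_j$ be the missing mass.

Under $p_{j-1}$, the ratio $p_{j-1}(u-\delta,y)/p_{j-1}(u,y)$ has the law of $\exp(\Delta Z-\Delta^2/2)$, where $Z$ is standard normal and
$$\Delta^2=\delta^2(\tau^{-2}+j-1)\le8\varphi^2/\tau^2\le1/(2k).$$
The ratio is below $q$ only if $\Delta Z<-1/(4k)$, which has probability at most $\zeta$. Hence
$$\int s_j\ge q^{j-1}\int\min\{p_{j-1}(u-\delta,y),\,q\,p_{j-1}(u,y)\}-m_{j-1}\ge q^j(1-\zeta)-m_{j-1}.$$
It follows that $m_j\le j\zeta$. The density of the data on $\{N'=j\}$ is a marginal of $s_j$ minus a marginal of $s_{j+1}$, with $s_{k+1}=0$. The total variation distance is thus at most $\sum_jm_j\le k^2\zeta$. ∎

*Proof of Theorem 3.* Let $k=\lfloor d^{1/3}\rfloor$, $\tau^2=1/(k\log d)$ and $\kappa=\log^{-2}d$. Choose $mk$ unit vectors $h_{ij}\in\mathbb R^m$ whose pairwise inner products are at most $\chi=C\sqrt{\log d/d}$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

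Block $(i,j)$ offers $z_{ij}=(e_i,h_{ij})/\sqrt2$, and leftover rounds offer $z_{11}$. For $\theta=\sqrt{2/M}\,(a,w)$, the block sum has mean $a_i+\langle h_{ij},w\rangle$. Take $a\sim\mathcal N(0,\tau^2I_m)$ and $w=0$. Sample the first $N_i$ blocks of group $i$, where the $N_i$ are independent copies of $N$. This design is non-adaptive, and each block is sampled with probability at least $q^k\ge1/2$.

Fix a round $t$ in block $(i,j)$, and condition on $N_i\ge j$. As an alternative, take $w=\kappa h_{ij}$. Stop each earlier group $i'$ by Lemma 3, with $f_l=\langle h_{i'l},w\rangle$ and $\varphi=\kappa\chi$. Sample group $i$ without stopping. This law is admissible and only takes or skips the offered points.

The earlier groups contribute at most $mk^2e^{-c\log^2d}=o(1)$ to the total variation distance between the data. Group $i$ contributes at most $\frac12\sqrt{k\varphi^2+\kappa^2}=o(1)$. Under both laws, $\mathbb E\|\theta\|^2\le CB^2/\log d$.

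Put $\varepsilon=\kappa/(4\sqrt M)$. Since $\tau/\kappa=o(1)$, with probability $1-o(1)$ the mean at $z_{ij}$ is at most $\varepsilon$ in our instance and at least $3\varepsilon$ under the alternative. As at the end of App. A,
$$\mathbb P\big(\theta\in\Theta,\ |I_t(z_{ij})|\ge2\varepsilon\ \big|\ N_i\ge j\big)\ge1-2\alpha-o(1).$$
Sum over the $mkM$ rounds, and fix $\theta$ and $(N_i)$ by averaging. The claim follows from $mkM\varepsilon\asymp d^{2/3}\sqrt T/\log^2d$. ∎

## D Proofs of the Corollaries

*Proof of Corollary 1.* Under differentiability in quadratic mean, the local experiments converge to the Gaussian shift in Le Cam distance on compact sets (Le Cam and Yang, 2000). In particular, for each $u_0$ there are Markov kernels $K_M$ with
$$\delta_M=\sup_{|u|\le u_0}\mathrm{TV}\Big(K_M\mathcal N(u,1),\ P^{\otimes M}_{u/\sqrt{\mathcal IM}}\Big)\to0\qquad(M\to\infty).$$

Both instances in App. A consist of at most $d^2$ blocks. Their normalized block means are bounded by $\sqrt M\|\theta\|$ and $\sqrt M\|\theta'\|$, whose second moments are $O(1/p)$. We may therefore take $u_0=1$ at a cost of $o(1)$ in probability.

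For each block with mean $u$ and Gaussian sum $Y$, draw a sample from $P^{\otimes M}_{u/\sqrt{\mathcal IM}}$ that is maximally coupled with $K_M(Y)$. Use only $u$, $Y$ and fresh randomness to do so, and extend the family arbitrarily outside $[-1,1]$. The new data follow the model $P$, with parameter $\theta/\sqrt{\mathcal I}$ or $\theta'/\sqrt{\mathcal I}$.

Their total variation distance exceeds that of the Gaussian data by at most $2d^2\delta_M+o(1)$. For $T$ large enough, this is $o(1)$, and both rescaled parameters lie in $\Theta$ with probability $1-o(1)$. The conclusion of App. A then applies unchanged. ∎

*Proof of Corollary 2.* Apply Theorem 1 in dimension $d-1$ with radius $1/2$. Define
$$a(x)=(x,1)/\sqrt2,\qquad\vartheta=\sqrt2\,(\theta,-2\varepsilon).$$
Then $\langle a(x),\vartheta\rangle=\langle x,\theta\rangle-2\varepsilon$, and $\|\vartheta\|\le1$ whenever $\|\theta\|\le1/2$.

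Given $D_{t-1}$, simulate the optimistic learner on the actions $a(x_1),\dots,a(x_{t-1})$. Feed it $y_s-2\varepsilon$ when it plays $a(x_s)$, and fresh noise when it plays zero. Set $U'_t(x)=U_t(a(x))+2\varepsilon$. Under any design rule, the simulated data are admissible for $\vartheta$, so $U'$ is $\alpha$-valid.

On the event in (3) for $U'$, the learner has $U_t(a(x_t))\ge\varepsilon>0$. It therefore plays an action with mean reward at most $-\varepsilon$. Regret is nonnegative in every round, so summing over $t$ and averaging over the design and $\theta$ proves the claim. ∎

*Proof of Corollary 3.* For the lower bound, let $d=\lfloor T^{1/(\beta+1)}\rfloor$ and $B=d^{(1-\beta)/2}$. The map $x\mapsto Bx$ embeds the unit ball of $\mathbb R^d$ in $\mathcal X_\beta$. The map $\theta\mapsto\theta/B$ sends $\Theta$ into the unit ball, and together the two maps preserve all means. Since $T\ge d^2/B^2$, Theorem 1 gives a lower bound of order $T^{1/2+1/(\beta+1)}/\log^3T$.

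For the upper bound, let $\lambda\ge1$, and let $\gamma_\lambda$ be the supremum of $\log\det(I+\lambda^{-1}\sum_tx_tx_t^\top)$ over designs. Splitting off the first $d$ coordinates gives
$$\gamma_\lambda\le d\log(1+T/\lambda)+Td^{1-\beta}/\lambda.$$
In a Hilbert space with regularizer $\lambda$, the bound (1) holds with right side $\sqrt\lambda+\sqrt{\gamma_\lambda+2\log(1/\alpha)}$ (Whitehouse et al., 2023), and (2) holds with $\gamma_\lambda$. Taking $\lambda=d$ gives $\gamma_\lambda=O(d\log T)$, and hence $W_T=O(T^{1/2+1/(\beta+1)}\log T)$. ∎
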